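# Optimal Slack-Stable Constraint Qualifications for the Lin-Fukushima Regularization of Analytic Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under MPCC-MFCQ, the relaxed problems of the Lin-Fukushima method satisfy a standard constraint qualification, and limits of their stationary points are C-stationary. We determine how far this hypothesis can be weakened, among conditions on the tightened program that are preserved when slack variables are added and fixed to zero by linear equations. For $C^2$ data, no weakening guarantees even the Abadie condition for the relaxed problems. For convergence, we introduce a quadratic positive dependence condition, strictly weaker than CPLD. It gives C-stationary limits for $C^3$ constraints, and every analytic system that violates it extends to a counterexample. Hence it is the weakest such condition for analytic data.

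**Key Words:** Complementarity constraints, Lin-Fukushima relaxation, Constraint qualification, C-stationarity, Counterexample

**Mathematics Subject Classification:** 65K05, 90C30, 90C33

## 1 Introduction

This paper concerns the mathematical program with complementarity constraints (MPCC)

$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & g_i(x)\le 0\ \ (i=1,\dots,m),\qquad h_i(x)=0\ \ (i=1,\dots,p),\\ & G_i(x)\ge0,\ \ H_i(x)\ge0,\ \ G_i(x)H_i(x)=0\ \ (i=1,\dots,l),\end{array}\tag{1}$$

where $x\in\mathbb R^n$ and all functions are at least $C^1$. The Mangasarian-Fromovitz constraint qualification (MFCQ) fails at every feasible point of (1). It is therefore customary to impose constraint qualifications on the *tightened program*, in which all $G_i$ and $H_i$ that vanish at the given point become equality constraints [13]. MPCC-LICQ, MPCC-MFCQ and MPCC-CPLD are obtained in this way.

Relaxation methods replace (1) by nonlinear programs $R(t)$ and let $t\downarrow0$. The scheme of Scholtes [14] uses three inequalities for each pair $(G_i,H_i)$, and the scheme of Lin and Fukushima [9] uses two. Both were first analysed under MPCC-LICQ. Hoheisel, Kanzow and Schwartz [4] proved that, for the Lin-Fukushima scheme, MPCC-MFCQ already implies MFCQ for $R(t)$ locally, as well as C-stationarity of limit points. They suggested that many other constraint qualifications might pass to $R(t)$ in the same way, and they asked whether the convergence theorem survives a further weakening.

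To our knowledge, MPCC-MFCQ is still the weakest published hypothesis for this method; see [5], and [8] for inexact stationary points. Some other relaxations converge under MPCC-CPLD [5, 7]. Several further methods have been analysed under cone-continuity conditions such as AC-regularity [1, 11, 15].

We answer both questions for conditions on the tightened program that are stable under the addition of linear slack variables (Definition 2.6).

- Every $C^2$ system that violates MFCQ can be extended by one linear complementarity pair so that $R(t)$ violates the Abadie condition for all $t>0$. So the first theorem of [4] is optimal in this class (Theorem 3.2).
- The second theorem is not optimal. For $C^3$ constraints it holds under a new *quadratic positive dependence* condition (QPD), which is strictly weaker than CPLD and does not imply AC-regularity (Theorem 4.1).
- Every analytic system that violates QPD can be extended by linear complementarity pairs so that, for a suitable analytic objective, stationary points of $R(t)$ converge to a point that is not C-stationary. So QPD is optimal in this class for analytic data (Theorem 4.3).

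In particular, pseudonormality is not sufficient. We give a problem in four variables, linear except for one concave quadratic constraint, in which strict local minimizers of $R(t)$ converge to a point that is not even weakly stationary. The Scholtes relaxation has no stationary points near that point.

Section 2 introduces QPD and slack extensions. Section 3 studies the relaxed problems, Section 4 contains the convergence theorem and its converse, and Section 5 gives three examples.

All statements are local, so functions need only be defined near the point under discussion. We write $\operatorname{supp}(y)=\{j\mid y_j\ne0\}$ and $\nabla c(x)y=\sum_jy_j\nabla c_j(x)$. A vector $y'$ *conforms* to $y$, written $y'\preceq y$, if $y'_jy_j>0$ for all $j\in\operatorname{supp}(y')$. The letter $C$ denotes positive constants that may change from line to line, and $A\asymp B$ means $B/C\le A\le CB$.

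## 2 Preliminaries

By a *system* we mean finitely many $C^1$ constraints

$$c_j(x)\le0\ \ (j\in\mathcal I),\qquad c_j(x)=0\ \ (j\in\mathcal E),\tag{2}$$

together with a point $x^*$ at which $c(x^*)=0$. Inactive inequalities are always dropped. A vector $y$ is *admissible* if $y_j\ge0$ for $j\in\mathcal I$. It is *abnormal* if, in addition, $\nabla c(x^*)y=0$.

**Definition 2.1** *The system (2) satisfies*

(a) MFCQ *if $y=0$ is the only abnormal vector;*

(b) CPLD [10] *if, for each abnormal $y\neq0$, the gradients $\nabla c_j(x)$, $j\in\operatorname{supp}(y)$, are linearly dependent for all $x$ near $x^*$;*

(c) pseudonormality [3] *if each abnormal $y$ satisfies $y^Tc(x)\le0$ for all $x$ near $x^*$;*

(d) quasinormality [3] *if there are no abnormal $y\ne0$ and $x^k\to x^*$ with $y_jc_j(x^k)>0$ for all $j\in\operatorname{supp}(y)$ and all $k$;*

(e) *the* Abadie condition (ACQ) *if the tangent cone of the feasible set at $x^*$ equals the linearized cone.*

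Under each of these conditions, a local minimizer $x^*$ of a $C^1$ objective is *stationary*, that is, it satisfies the KKT conditions; see [2, 3]. The following condition appears to be new.

**Definition 2.2** *The system (2) satisfies the* quadratic positive dependence condition (QPD) *if, for each abnormal $y$, there is a constant $C$ such that*

$$|y^Tc(x)|\le C\sum_j|y_j|\,c_j(x)^2\quad\text{for all $x$ near $x^*$.}\tag{3}$$

Only the constraints in the support of $y$ appear on the right of (3).

A *circuit* is an abnormal unit vector $a$ for which the gradients $\nabla c_j(x^*)$, $j\in\operatorname{supp}(a)$, form a minimal linearly dependent family. There are finitely many circuits. By the conformal decomposition theorem [12], every nonzero abnormal vector is a positive combination of circuits that conform to it. Hence it suffices to check (3) for circuits. Moreover, under QPD, one constant and one neighborhood serve for all abnormal $y$.

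Let $a$ be a circuit, and label its support $\{0,\dots,r\}$, where $r\ge0$. Put $\phi_j:=a_jc_j$ and $\sigma:=\phi_0+\dots+\phi_r$. The gradients of $\phi_1,\dots,\phi_r$ at $x^*$ are independent. So there are local coordinates $(u,z)\in\mathbb R^r\times\mathbb R^{n-r}$, centered at $x^*$ and as smooth as $c$, in which

$$\phi_j=u_j\ \ (j=1,\dots,r),\qquad \phi_0=\sigma(u,z)-\sum_{j=1}^ru_j,\qquad\sigma(0)=0,\quad\nabla\sigma(0)=0.\tag{4}$$

Put $\theta_0:=1$ and $\theta_j:=1-\partial\sigma/\partial u_j$ for $j\geq1$. These functions are positive near $x^*$, and

$$\sum_{j=0}^r\theta_j\,d\phi_j=\nabla_z\sigma^Tdz,\qquad\sum_{j=0}^r\theta_j\phi_j=\sigma-u^T\nabla_u\sigma.\tag{5}$$

**Lemma 2.3** *Let $c$ be $C^2$. A circuit satisfies (3) if and only if*

$$\sigma(0,z)=0\quad\text{and}\quad\nabla_u\sigma(0,z)=0\qquad\text{for all small }z.\tag{6}$$

**Proof.** By Taylor's formula, (6) is equivalent to $|\sigma|\le C\|u\|^2$ near $0$, and this implies (3). Conversely, (3) and (4) give $|\sigma|\le C(\|u\|^2+\sigma^2)$. Since $\sigma(0)=0$, the last term can be absorbed into the left side. □

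**Proposition 2.4** *For $C^2$ systems, CPLD implies QPD, and QPD implies quasinormality.*

**Proof.** Under CPLD, the differentials $d\phi_0,\dots,d\phi_r$ of a circuit remain dependent near $x^*$. By (4), $\sigma$ then does not depend on $z$, and (6) follows.

Under QPD, a sequence as in Definition 2.1(d) would satisfy
$$0<\sum_j|y_j||c_j(x^k)|\le C\sum_j|y_j|c_j(x^k)^2.$$
This is impossible because $c(x^k)\to0$. □

For $C^2$ data, this refines the implication from CPLD to quasinormality in [2], whose proof also uses functional dependence. Section 5 shows that both implications are strict.

The next lemma modifies the Carathéodory-type reduction of multipliers that is familiar from work on CPLD. Here the dependencies hold only approximately, and the form of the error is essential.

**Lemma 2.5** *Let (2) be a $C^3$ system satisfying QPD. There are a neighborhood $N$ of $x^*$ and a constant $C$ with the following property. Let $x\in N$, let $y$ be admissible, and put $E:=\sum_j|y_j|c_j(x)^2$. Then there is $\hat y\preceq y$ such that*

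(a) $\|\nabla c(x)(y-\hat y)\|+|(y-\hat y)^Tc(x)|\le CE$;

(b) $\|\hat y\|\le C\|\nabla c(x)\hat y\|$;

(c) *if $E=0$, then $y-\hat y$ is abnormal at $x^*$.*

**Proof.** For a circuit $a$ with support $S$, put $a_j(x):=\theta_j(x)a_j$ for $j\in S$, and $a_j(x):=0$ otherwise. By (6), the $C^2$ function $\nabla_z\sigma$ and its $u$-derivative vanish on $\{u=0\}$. So both right-hand sides in (5) are $O(\|u\|^2)$, and

$$\|\nabla c(x)a(x)\|+|a(x)^Tc(x)|\le C\sum_{j\in S}c_j(x)^2.\tag{7}$$

Choose $N$ so that (7) and $\theta_j\ge\frac12$ hold for all circuits.

Start with $\hat y:=y$. As long as some circuit $a$ conforms to $\hat y$, replace $\hat y$ by
$$\hat y-\rho\,a(x),\qquad\text{where }\rho:=\min_{j\in S}\frac{\hat y_j}{a_j(x)}>0.$$
Each new component lies between $0$ and the old one, and the support shrinks. So there are at most $|\mathcal I|+|\mathcal E|$ steps. In each step, $\rho\le C|y_j|$ for every $j\in S$, and hence $\rho\sum_{j\in S}c_j(x)^2\le CE$. Together with (7), this proves (a).

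If $E=0$, then $u=0$ for each circuit used. Hence $a(x)=a$ by (6), which proves (c).

At termination, the closed cone $\{y'\mid y'\preceq\hat y\}$ contains no circuit, and therefore no nonzero abnormal vector. Thus $\|\nabla c(x^*)y'\|$ has a positive lower bound on the unit vectors of this cone. Only finitely many such cones exist, so (b) follows by continuity after shrinking $N$. □

To speak of a weakest constraint qualification, we must specify the conditions that are compared.

**Definition 2.6** *A* slack extension *of (2) is a system*

$$c_j(x)+\ell_j(w^j)\le0\ \ (j\in\mathcal I),\qquad c_j(x)+\ell_j(w^j)=0\ \ (j\in\mathcal E),\qquad A_jw^j=0\ \ (j\in\mathcal I\cup\mathcal E)$$

*at the point $(x^*,0)$. The $w^j$ are disjoint, possibly empty, blocks of new variables. The $\ell_j$ are linear forms, and the matrices $A_j$ have full column rank. The extension is* nonredundant *if all $A_j$ are square.*

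*A condition on systems is* stable *if it passes to all slack extensions. It is* weakly stable *if it passes to all nonredundant ones.*

The equations $A_jw^j=0$ force $w=0$, so a slack extension only rewrites the original system.

**Proposition 2.7** *QPD, CPLD, pseudonormality, quasinormality and ACQ are stable. MFCQ is weakly stable.*

**Proof.** The feasible set and the linearized cone of an extension are the products of the original ones with $\{0\}$. This settles ACQ.

A vector $(y,\eta)$ is abnormal for the extension if and only if $y$ is abnormal for (2) and

$$y_j\ell_j(w^j)+(\eta^j)^TA_jw^j\equiv0\quad\text{for all }j.\tag{8}$$

If the $A_j$ are square, then $y=0$ forces $\eta=0$. This settles MFCQ. By (8),

$$y_jc_j(x)=y_j\big(c_j(x)+\ell_j(w^j)\big)+(\eta^j)^TA_jw^j.\tag{9}$$

So the combination of the new constraints with weights $(y,\eta)$ equals $y^Tc(x)$, which settles pseudonormality. By (9), each $c_j$ with $y_j\neq0$ is a fixed linear combination of new constraints in the support of $(y,\eta)$. This settles QPD.

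If $(y,\eta)$ violates quasinormality, then $y\ne0$ by (8), and $y$ violates quasinormality by (9).

For CPLD, the case $y=0$ is a dependence among constant gradients. If $y\neq0$, let $y'\neq0$ satisfy $\nabla c(x)y'=0$ and $\operatorname{supp}(y')\subseteq\operatorname{supp}(y)$. Then $y'$ and the vectors $(y'_j/y_j)\eta^j$, $j\in\operatorname{supp}(y)$, give the required dependence at $(x,w)$. □

Now let $x^*$ be feasible for (1), and put

$$\begin{aligned}I_g&:=\{i\mid g_i(x^*)=0\},&I_{00}&:=\{i\mid G_i(x^*)=H_i(x^*)=0\},\\ I_{+0}&:=\{i\mid G_i(x^*)>0\},&I_{0+}&:=\{i\mid H_i(x^*)>0\}.\end{aligned}$$

The *tightened system* at $x^*$ is

$$g_i\le0\ \ (i\in I_g),\qquad h=0,\qquad G_i=0\ \ (i\in I_{00}\cup I_{0+}),\qquad H_i=0\ \ (i\in I_{00}\cup I_{+0}).\tag{10}$$

MPCC-MFCQ, MPCC-CPLD and MPCC-QPD mean that (10) satisfies the respective condition.

**Definition 2.8** *A feasible point $x^*$ of (1) is* weakly stationary *if there are $\lambda\ge0$, $\mu$, $\gamma$, $\nu$ with*

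$$\nabla f(x^*)+\sum_{i\in I_g}\lambda_i\nabla g_i(x^*)+\nabla h(x^*)\mu-\sum_{i\in I_{00}\cup I_{0+}}\gamma_i\nabla G_i(x^*)-\sum_{i\in I_{00}\cup I_{+0}}\nu_i\nabla H_i(x^*)=0.$$

*It is* C-stationary *if the multipliers can be chosen with $\gamma_i\nu_i\ge0$ for all $i\in I_{00}$.*

## 3 The Relaxed Problems

For $t>0$, the Lin-Fukushima problem is

$$\begin{array}{ll}\min&f(x)\\ \text{s.t.}&g(x)\le0,\quad h(x)=0,\\ &G_i(x)H_i(x)-t^2\le0\quad(i=1,\dots,l),\\ &t^2-(G_i(x)+t)(H_i(x)+t)\le0\quad(i=1,\dots,l).\end{array}\qquad R(t)$$

We write $X(t)$ for its feasible set, and we call the last two inequalities the *upper* and the *lower* constraint of pair $i$. Put

$$\chi_t(v):=\frac{v^2}{v+t}\qquad(v>-t).$$

**Lemma 3.1** *Let the numbers $G,H$ satisfy the upper and the lower constraint. Then $G,H>-t$, and*

$$G+H\ge\chi_t(G),\qquad G+H\ge\chi_t(H).\tag{11}$$

*If the upper constraint is active, then $G,H>0$. If the lower constraint is active, then equality holds in (11) and $GH=-t(G+H)\le0$. In particular, at most one of the two is active.*

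**Proof.** The numbers $G+t$ and $H+t$ are nonzero and have the same sign. If both were negative, then $GH>t^2$. So $G,H>-t$. The rest follows from

$$t^2-(G+t)(H+t)=-GH-t(G+H)=(G+t)\big(\chi_t(G)-G-H\big)\tag{12}$$

and symmetry. □

Thus, for every $t$, the relaxed region touches the line $G+H=0$ quadratically at the origin. This is what prevents constraint qualifications from being inherited.

**Theorem 3.2** *Let (2) be a $C^2$ system that violates MFCQ. Then there is an MPCC with one complementarity pair such that*

(a) *its tightened system at $(x^*,0)$ is a nonredundant slack extension of (2);*

(b) *$R(t)$ violates ACQ at $(x^*,0)$ for every $t>0$.*

**Proof.** Take an abnormal $y\neq0$, and label the constraints so that $y_0\ne0$. Replace $c_0(x)$ by $c_0(x)+(w_1+w_2)/y_0$, and add the pair $(G,H)=(w_1,w_2)$. Then (a) holds.

Every $(x,w)\in X(t)$ satisfies $y^Tc(x)+w_1+w_2\le0$. The function $y^Tc$ and its gradient vanish at $x^*$, so (11) gives

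$$\frac{w_1^2}{w_1+t}\le w_1+w_2\le-y^Tc(x)\le C\|x-x^*\|^2.$$

For fixed $t$, it follows that $|w_1|\le C\|x-x^*\|$ on $X(t)$ near $(x^*,0)$. Hence the direction $(0,1,-1)\in\mathbb R^n\times\mathbb R^2$ is not tangent to $X(t)$. But it is orthogonal to the gradients of all active constraints, so it lies in the linearized cone. □

By [4, Theorem 3.2], MPCC-MFCQ at $x^*$ implies MFCQ, and hence ACQ, for $R(t)$ at all feasible points near $x^*$ when $t$ is small. Combining this with Theorem 3.2 gives the following.

**Corollary 3.3** *Let $Q$ be a weakly stable condition on $C^2$ systems. Imposing $Q$ on the tightened system guarantees ACQ for $R(t)$ at $x^*$, for all small $t$, if and only if $Q$ implies MFCQ.*

We next prove the estimate on which our positive results rest. Let $x\in X(t)$ and $\xi\in\mathbb R^n$. We say that $(\lambda,\mu,\delta)$ are *multipliers for $\xi$ at $x$* if $\lambda,\delta\ge0$, $\lambda^Tg(x)=0$, and

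$$\xi+\nabla g(x)\lambda+\nabla h(x)\mu+\nabla G(x)\alpha+\nabla H(x)\beta=0,\tag{13}$$

where

$$(\alpha_i,\beta_i):=\begin{cases}\delta_i\,(H_i(x),\,G_i(x))&\text{if the upper constraint is active,}\\ -\delta_i\,(H_i(x)+t,\,G_i(x)+t)&\text{if the lower constraint is active,}\end{cases}$$

and $\alpha_i=\beta_i=\delta_i=0$ otherwise. For $\xi=\nabla f(x)$, these are the KKT conditions of $R(t)$. By Lemma 3.1, $\alpha_i\beta_i\ge0$.

Let $c$ collect the functions in (10), and let $y$ collect their coefficients in (13).

**Proposition 3.4** *Let $g,h,G,H$ be $C^3$, and let MPCC-QPD hold at $x^*$. There are $\bar\varepsilon,C>0$ with the following property. Let $x\in X(t)$ with $\varepsilon:=t+\|x-x^*\|<\bar\varepsilon$, and let $(\lambda,\mu,\delta)$ be multipliers for $\xi$ at $x$. Then there is $\hat y\preceq y$ with*

$$\|\hat y\|\le C\|\xi\|,\qquad\|\xi+\nabla c(x)\hat y\|\le C\varepsilon\|\xi\|.\tag{14}$$

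*If $\xi=0$, then $y$ is abnormal at $x^*$, and $\delta_i>0$ occurs only if $i\in I_{00}$ and $G_i(x)=H_i(x)=0$.*

**Proof.** For small $\bar\varepsilon$, we have $\lambda_i=0$ for $i\notin I_g$. Also, $G_i(x)$ for $i\in I_{+0}$ and $H_i(x)$ for $i\in I_{0+}$ are bounded away from zero. Put

$$W:=y^Tc(x),\qquad E:=\sum_j|y_j|c_j(x)^2,\qquad L:=\sum_{i\in I_{+0}}|\alpha_i|+\sum_{i\in I_{0+}}|\beta_i|.$$

The constraints $g$ and $h$ contribute nothing to these sums. By Lemma 3.1, the contributions of pair $i$ are as follows, with all functions evaluated at $x$.

| Index set | Active constraint | $W_i$ | $E_i$ | $L_i$ |
|---|---|---|---|---|
| $I_{+0}$ | upper | $\delta_it^2$ | $H_iW_i$ | $W_i/G_i$ |
| $I_{+0}$ | lower | $\delta_itG_i$ | $-H_iW_i$ | $\delta_it^2/(G_i+t)\le W_i/G_i$ |
| $I_{00}$ | upper | $2\delta_it^2$ | $\frac12(G_i+H_i)W_i$ | $0$ |
| $I_{00}$ | lower | $\delta_it(G_i+H_i)$ | $2tW_i$ | $0$ |

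The second row uses $H_i=-tG_i/(G_i+t)$. The last row uses $G_iH_i=-t(G_i+H_i)$, together with
$$G_i^2=(G_i+t)(G_i+H_i),\qquad H_i^2=(H_i+t)(G_i+H_i).$$
The set $I_{0+}$ is treated symmetrically. Since $\|c(x)\|\le C\varepsilon$, we obtain

$$W_i\ge0\ \text{ for all } i,\qquad E\le C\varepsilon W,\qquad L\le CW.\tag{15}$$

Take $\hat y$ from Lemma 2.5. By (13), $\|\xi+\nabla c(x)y\|\le CL$. Parts (a) and (b) of the lemma and (15) therefore give

$$\|\xi+\nabla c(x)\hat y\|\le CW,\qquad\|\hat y\|\le C(\|\xi\|+W).\tag{16}$$

Using part (a) once more, we get

$$W\le\|\hat y\|\,\|c(x)\|+CE\le C\varepsilon(\|\xi\|+W).$$

For small $\bar\varepsilon$ this yields $W\le C\varepsilon\|\xi\|$, and (14) follows from (16).

If $\xi=0$, then $W=E=0$ and $\hat y=0$. By Lemma 2.5(c), $y$ is abnormal. All $W_i$ vanish, so the table and (11) give the statement about $\delta$. □

Under MPCC-QPD, inheritance can now fail only if some pair is not relaxed at all.

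**Theorem 3.5** *Let $g,h,G,H$ be $C^3$, and let MPCC-QPD hold at $x^*$. There are $\bar t>0$ and a neighborhood $N$ of $x^*$ such that the following holds for all $t\in(0,\bar t]$.*

(a) *Suppose that some $d\in\mathbb R^n$ satisfies*

$$\nabla g_i(x^*)^Td\le0\ \ (i\in I_g),\quad\nabla h(x^*)^Td=0,\quad(\nabla G_i(x^*)+\nabla H_i(x^*))^Td>0\ \ (i\in I_{00}).\tag{17}$$

*Then $R(t)$ satisfies QPD at every point of $X(t)\cap N$. In particular, its local minimizers in $N$ are stationary.*

(b) *If (17) has no solution, then there is $i\in I_{00}$ with $G_i=H_i=0$ throughout $X(t)\cap N$.*

**Proof.** (a) An abnormal vector of $R(t)$ at $x$ consists of multipliers $(\lambda,\mu,\delta)$ for $\xi=0$. By Proposition 3.4, $\delta$ is supported in $I_{00}$, and

$$\nabla g(x^*)\lambda+\nabla h(x^*)\mu-t\sum_{i\in I_{00}}\delta_i\big(\nabla G_i(x^*)+\nabla H_i(x^*)\big)=0.$$

Multiplying by $d$ gives $\delta=0$. So $(\lambda,\mu)$ is abnormal for (10) at $x^*$. Inequality (3) holds for all such vectors on one open neighborhood of $x^*$, and hence it holds near $x$.

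(b) Motzkin's theorem gives an abnormal vector $y$ of (10) with
$$y^Tc=\lambda^Tg+\mu^Th-\sum_{i\in I_{00}}\rho_i(G_i+H_i),\qquad\lambda\ge0,\quad0\ne\rho\ge0.$$
For $x\in X(t)\cap N$, put
$$T:=-y^Tc(x)=\sum_i\lambda_i|g_i|+\sum_i\rho_i(G_i+H_i).$$
By (11), all terms are nonnegative, and $G_i^2+H_i^2\le(G_i+H_i+2t)(G_i+H_i)$. Hence (3) gives $T\le C(t+\|x-x^*\|)T$. For small $\bar t$ and $N$, this forces $T=0$. By (11), $G_i=H_i=0$ whenever $\rho_i>0$. □

## 4 Convergence Results

We begin with sufficiency. Compared with [4, Theorem 4.1], the next result needs a weaker constraint qualification and smoother constraints.

**Theorem 4.1** *Let $f$ be $C^1$ and let $g,h,G,H$ be $C^3$. Let $t_k\downarrow0$, let $x^k$ be a stationary point of $R(t_k)$, and let $x^k\to x^*$. Then $x^*$ is feasible for (1). If MPCC-QPD holds at $x^*$, then $x^*$ is C-stationary.*

**Proof.** Feasibility follows from $G_i(x^k),H_i(x^k)>-t_k$ and the constraints of $R(t_k)$.

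For large $k$, apply Proposition 3.4 with $\xi=\nabla f(x^k)$. It gives a bounded sequence $\hat y^k\preceq y^k$ with
$$\nabla f(x^k)+\nabla c(x^k)\hat y^k\to0.$$
By conformity, the components of $\hat y^k$ belonging to $g$ are nonnegative. For each $i\in I_{00}$, the two components belonging to $G_i$ and $H_i$ have a nonnegative product. Any accumulation point $y^*$ has the same properties and satisfies $\nabla f(x^*)+\nabla c(x^*)y^*=0$. Taking $\gamma$ and $\nu$ to be the negatives of its $G$- and $H$-components proves C-stationarity. □

The proof bounds only the reduced vectors $\hat y^k$. It does not require the multipliers of $R(t_k)$ to be bounded.

For the converse, we use lower constraints to take repeated square roots. Chains of this kind are a classical source of poor error bounds for convex quadratic inequalities; compare [16]. The *chain of length $q$* consists of the variables $v_0,\dots,v_q$ and the linear pairs

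$$(G_i,H_i)=(v_i,\ v_{i-1}-v_i),\qquad i=1,\dots,q.\tag{18}$$

These $2q$ functions vanish simultaneously only at $v=0$.

We call a covector *normal* at a feasible point of $R(t)$ if it is a combination of the differentials of the active constraints, with nonnegative weights for the inequalities.

**Lemma 4.2** *Let $t,v_0>0$, and define*

$$v_i:=\tfrac12\Big(v_{i-1}+\sqrt{v_{i-1}^2+4tv_{i-1}}\Big),\qquad i=1,\dots,q.\tag{19}$$

*Then $v$ satisfies the relaxed constraints of the pairs (18), and $\pi\,dv_q-dv_0$ is normal at $v$, where*

$$0<\pi:=\prod_{i=1}^q\chi_t'(v_i)\le2^q\,(v_0/t)^{1-2^{-q}}.$$

*Moreover, $v\to0$ as $(t,v_0)\to0$.*

**Proof.** Formula (19) says that $v_i>0$ and $\chi_t(v_i)=v_{i-1}$. By (12), every lower constraint is active and every upper constraint is satisfied. Also by (12), the differential of the $i$th lower constraint is a positive multiple of $\chi_t'(v_i)\,dv_i-dv_{i-1}$. With the positive weights $\prod_{1\le k<i}\chi_t'(v_k)$, these covectors sum to $\pi\,dv_q-dv_0$.

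For $v>0$ we have $0<\chi_t'(v)\le2\chi_t(v)/v$. Hence $\pi\le2^qv_0/v_q$. From $v_{i-1}/t\le(v_i/t)^2$ we get $v_q/t\ge(v_0/t)^{2^{-q}}$, which proves the bound. The last statement is clear from (19). □

**Theorem 4.3** *Let (2) be an analytic system that violates QPD. Then there is an MPCC with analytic data and linear functions $G,H$ such that*

(a) *its tightened system at $(x^*,0)$ is a slack extension of (2);*

(b) *for all small $t>0$, the problem $R(t)$ has a stationary point, and these points converge to $(x^*,0)$ as $t\downarrow0$;*

(c) *$(x^*,0)$ is not C-stationary.*

**Proof.** Choose a circuit $a$ that violates (3), and let $S=\{0,\dots,r\}$ be its support. We work in the analytic coordinates (4); this does not affect any stationarity notion.

By Lemma 2.3, (6) fails. If $\sigma(0,\cdot)\not\equiv0$, put $\psi:=\sigma(0,\cdot)$. Otherwise, relabel $u$ so that $\psi:=\frac{\partial\sigma}{\partial u_1}(0,\cdot)\not\equiv0$. In both cases $\psi$ is analytic and $\psi(0)=0$. Hence there are a unit vector $e$ and an integer $\kappa\ge1$ such that $b(s):=\psi(se)$ has constant sign for small $s>0$, and

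$$|b(s)|\asymp s^\kappa,\qquad|b'(s)|\asymp s^{\kappa-1}.\tag{20}$$

Fix $q$ with $2^q\ge2\kappa$, and put $z:=se$ and $\tau:=s^{1/4}$. All asymptotics refer to $s\downarrow0$.

*Step 1: the constraints in $S$.* We add linear slack terms to the functions $\phi_j=a_jc_j$. This means that the same terms, divided by $a_j$, are added to $c_j$. Positive weights for the $\phi_j$ are admissible, since $a$ is admissible.

In each of three cases we construct linear pairs, a parameter $t(s)\to0$, and an arc of points tending to the origin. Along the arc, the modified constraints in $S$ will be active and the relaxed constraints of the pairs will hold. Moreover, there will be a normal covector

$$\nabla_z\sigma^Tdz+P(s),\qquad\|P(s)\|=o(\|\nabla_z\sigma\|),\qquad\nabla_z\sigma\neq0,\tag{21}$$

where $P(s)$ involves only the new variables.

*Case 1: $\psi=\sigma(0,\cdot)$ and $b>0$.* Introduce the pair $(w_1,w_2)$, and replace $\phi_0$ by $\phi_0-w_1-w_2$. Take
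$$u:=0,\qquad w_1=w_2=t:=b/2.$$
The upper constraint is active, with differential $t(dw_1+dw_2)$. By (5), the covector $\nabla_z\sigma^Tdz-dw_1-dw_2$ is normal. Since $e^T\nabla_z\sigma=b'\neq0$, we obtain (21) with $P=0$.

*Case 2: $\psi=\sigma(0,\cdot)$ and $b<0$.* Introduce a chain of length $q$, and replace $\phi_0$ by $\phi_0+v_0$. Take
$$u:=0,\qquad v_0:=-b,\qquad t:=\tau,$$
and define $v_1,\dots,v_q$ by (19). By (5), $\nabla_z\sigma^Tdz+dv_0$ is normal. By Lemma 4.2, so is $\nabla_z\sigma^Tdz+\pi\,dv_q$. Since $\|\nabla_z\sigma\|\ge|b'|$, (20) gives

$$\frac{\pi}{\|\nabla_z\sigma\|}\le C\,\frac{s^{\kappa(1-2^{-q})}}{\tau\,s^{\kappa-1}}=Cs^{3/4-\kappa2^{-q}}\le Cs^{1/4}.$$

So (21) holds.

*Case 3: $\sigma(0,\cdot)\equiv0$.* Introduce the pair $(w_1,w_2)$. Replace $\phi_1$ by $\phi_1+w_1$ and $\phi_0$ by $\phi_0+w_2$. Take

$$u_1:=-\tau b,\qquad u_2=\dots=u_r:=0,\qquad w_1:=\tau b,\qquad w_2:=-w_1-\sigma(u,z).$$

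By (4), all constraints in $S$ are active. On the subspace $u_2=\dots=u_r=0$ we have $\sigma=u_1\psi(z)+u_1^2\,\tilde\sigma(u_1,z)$ with $\tilde\sigma$ analytic. Along the arc, this gives

$$\sigma=-\tau b^2(1+o(1)),\qquad\theta_1=1-b+o(b),\qquad|e^T\nabla_z\sigma|=|u_1|\,|b'+O(u_1)|\asymp\tau s^{2\kappa-1}.\tag{22}$$

In particular, $w_2=-\tau b(1+o(1))$. Define

$$t:=-\frac{w_1w_2}{w_1+w_2}=\tau(1+o(1)).$$

Then the lower constraint of $(w_1,w_2)$ is active, and the upper one holds because $w_1w_2<0$. By (5) and the form of the lower constraint, the covectors

$$\nabla_z\sigma^Tdz+\theta_1\,dw_1+dw_2\qquad\text{and}\qquad-\vartheta\,dw_1-dw_2$$

are normal, where

$$\vartheta:=\frac{w_2+t}{w_1+t}=\Big(1+\frac{w_1}{t}\Big)^{-2}=1-2b+o(b).$$

Note that $\theta_1-\vartheta=b+o(b)$.

If $b>0$, add the two covectors, and rename the variable $w_1$ as $v_0$. If $b<0$, add $\theta_1/\vartheta$ times the second covector to the first, and rename $w_2$ as $v_0$. In both cases we obtain a normal covector

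$$\nabla_z\sigma^Tdz+\zeta\,dv_0,\qquad\text{with}\quad\zeta=|b|(1+o(1))>0,\quad v_0/t=|b|(1+o(1))>0.$$

Now attach a chain of length $q$ to $v_0$. Place $v_1,\dots,v_q$ in the same block as $v_0$, and define their values by (19). By Lemma 4.2, $\nabla_z\sigma^Tdz+\zeta\pi\,dv_q$ is normal. By (20) and (22),

$$\frac{\zeta\pi}{\|\nabla_z\sigma\|}\le C\,\frac{s^{\kappa(2-2^{-q})}}{\tau s^{2\kappa-1}}=Cs^{3/4-\kappa2^{-q}}\le Cs^{1/4}.$$

So (21) holds in this case too.

*Step 2: the remaining constraints.* For each $j\notin S$, introduce a pair $(w_1^j,w_2^j)$ and replace $c_j$ by $c_j+w_1^j-w_2^j$. Along the arc, put
$$w_1^j:=\max\{-c_j,0\},\qquad w_2^j:=\max\{c_j,0\}.$$
The modified constraint then holds. The new pair is complementary, so it satisfies its relaxed constraints. We give all these constraints the weight zero.

*Step 3: an analytic parametrization.* Let $F(s)$ be the coefficient vector of the covector (21), divided by $\|\nabla_z\sigma\|$. It is bounded, and its $z$-part has norm one.

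The functions of $s$ in Step 1, and $F$, are built from $s^{1/4}$ by substitution into analytic functions, arithmetic operations and square roots of positive functions. So they are convergent Puiseux series. The same holds in Step 2, since each $c_j$ is a Puiseux series along the arc and so has constant sign for small $s$. A bounded Puiseux series has no negative powers. Therefore, for some integer $M\geq1$, the arc, $t$ and $F$ extend to analytic functions of $\omega:=s^{1/M}$ near $\omega=0$.

We make $\omega$ a variable of the problem. Add a last pair $(\omega,\omega')$ of new variables to block $0$, without using them in any slack term. Along the arc, give them the values $(s^{1/M},0)$.

All pairs are biactive at the origin. Each $G_i$ and each $H_i$ is a linear function of a single block, and these functions vanish simultaneously only if all new variables vanish. This proves (a).

*Step 4: the objective.* Let $Y$ collect all variables except $\omega$, and write the arc as $Y=\bar Y(\omega)$. Extend $F$ by zeros to all components of $Y$, and define the analytic function

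$$f(Y,\omega):=-F(\omega)^T\big(Y-\bar Y(\omega)\big)-\int_0^\omega F(\varsigma)^T\bar Y'(\varsigma)\,d\varsigma.$$

On the arc, $\nabla_Yf=-F(\omega)$ and $\partial f/\partial\omega=0$. So $-df$ is normal there for $\omega>0$, which means that $(\bar Y(\omega),\omega)$ is stationary for $R(t(\omega))$. The analytic function $t(\omega)$ vanishes at $0$ and is positive for small $\omega>0$. It is therefore strictly increasing there and takes all small positive values. This proves (b).

*Step 5: the limit.* Suppose that the origin is C-stationary. For $j\notin S$, let $y_j$ be the multiplier of $c_j+w_1^j-w_2^j$. The objective does not depend on $w_1^j$ or $w_2^j$. So the multipliers of this pair are $\gamma=y_j$ and $\nu=-y_j$, and $\gamma\nu\ge0$ forces $y_j=0$.

By (4), the constraints in $S$ have zero $z$-derivative at the origin, and the pairs do not depend on $z$. Hence $\nabla_zf=0$ at the origin. This is a contradiction, since the $z$-part of $F(0)$ has norm one. □

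Theorems 4.1 and 4.3 and Proposition 2.7 together give the following characterization.

**Corollary 4.4** *For a stable condition $Q$ on analytic systems, the following are equivalent.*

(a) *For every MPCC with analytic data, every limit of stationary points of $R(t_k)$, $t_k\downarrow0$, at which the tightened system satisfies $Q$ is C-stationary.*

(b) *$Q$ implies QPD.*

*Since QPD is itself stable, it is the weakest stable condition with property (a).*

## 5 Examples

The first example shows that $R(t)$ may have no multipliers even if all data are linear.

**Example 5.1** Consider

$$\min\ x_1\quad\text{s.t.}\quad x_1+x_2\le0,\quad x_1\ge0,\quad x_2\ge0,\quad x_1x_2=0.$$

By (11), $X(t)=\{0\}$ for every $t>0$. Both active gradients at $0$ are multiples of $(1,1)^T$, so $R(t)$ has no stationary point. Consequently, no MPCC constraint qualification that holds for all linear data can imply a standard constraint qualification for $R(t)$. This conclusion needs no stability assumption.

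The second example is an explicit instance of Case 2 above. Its objective is linear, and its stationary points are local minimizers.

**Example 5.2** In the variables $(v_0,v_1,v_2,z)$, consider

$$\begin{array}{ll}\min&z-v_2\\ \text{s.t.}&v_0-z^2\le0,\\ &v_i\ge0,\quad v_{i-1}-v_i\ge0,\quad v_i(v_{i-1}-v_i)=0\qquad(i=1,2).\end{array}$$

At every feasible point, the tightened system consists of linear equations and at most one concave inequality. Each abnormal $y$ therefore satisfies
$$y^Tc(x)\le(\nabla c(x^*)y)^T(x-x^*)=0.$$
So the tightened system is pseudonormal, and the weaker generalized pseudonormality of [6] holds as well. The origin is not weakly stationary, because no constraint gradient has a $z$-component there.

By (11), every point of $X(t)$ satisfies
$$z^2\ge v_0,\qquad v_0\ge\chi_t(v_1),\qquad v_1\ge\chi_t(v_2).$$
The function $\chi_t$ is strictly increasing on $[0,\infty)$. For $z>0$ and $v_2=ts>0$, it follows that

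$$z-v_2\ge\sqrt t\,\varphi(s)-ts,\qquad\varphi(s):=\frac{s^2}{\sqrt{(1+s)(1+s+s^2)}}.$$

For each $s>0$, equality holds at exactly one feasible point, namely the one at which all three inequalities are active. We have $\varphi'(0)=0$ and $\varphi''(0)=2$. So for small $t$ the right side has a strict local minimizer $s(t)\sim\sqrt t/2$. This gives a strict local minimizer of $R(t)$ with

$$v_0\sim\frac{t^3}{16},\qquad v_1\sim\frac{t^2}{4},\qquad v_2\sim\frac{t^{3/2}}{2},\qquad z\sim\frac{t^{3/2}}{4}.$$

The active differentials there are positive multiples of
$$dv_0-2z\,dz,\qquad\chi_t'(v_1)\,dv_1-dv_0,\qquad\chi_t'(v_2)\,dv_2-dv_1.$$
They are linearly independent, so these minimizers are stationary. They converge to the origin. In particular, by Theorem 4.1, pseudonormality does not imply QPD.

Now consider the Scholtes relaxation $G_i\ge0$, $H_i\ge0$, $G_iH_i\le t$ of the same problem. At a stationary point, the multiplier $\lambda$ of the first constraint satisfies $2\lambda z=1$. Hence $v_0=z^2>0$. Multiplying the $v$-part of the KKT equation by $v$ gives $\lambda v_0\le v_2$. Since $v_2\le v_1\le v_0$, we get $\lambda\le1$. So every stationary point of the Scholtes relaxation has $z\ge\frac12$.

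The last example separates QPD from earlier sufficient conditions.

**Example 5.3** Let $n=3$ and $x^*=0$, and let
$$g(x)=-x_1+x_1^2x_3,\qquad G(x)=x_2,\qquad H(x)=x_1.$$
The only abnormal combinations are nonnegative multiples of $g+H=x_3H^2$. So MPCC-QPD holds.

At $x=(s,0,0)$ with $s\ne0$, however,
$$s^{-2}\big(\nabla g(x)+\nabla H(x)\big)=(0,0,1)^T.$$
So MPCC-CPLD fails. This combination obeys the sign rules of C-stationarity, but its limit is not in the span of the constraint gradients at $x^*$. AC-regularity [1] requires the cone of such combinations to be outer semicontinuous at $x^*$, so it fails too.

## 6 Final Remarks

The two theorems of [4] have different limits. Among weakly stable conditions on $C^2$ tightened systems, MFCQ is the weakest one that guarantees ACQ for the relaxed problems. Among stable conditions on analytic tightened systems, QPD is the weakest one that guarantees C-stationary limits.

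Both statements concern conditions that see only the tightened system. They do not rank conditions that also use the way the functions are paired, such as (17) or AC-regularity. Theorem 4.3 produces stationary points, and we do not know whether they can always be chosen to be local minimizers, as in Example 5.2.
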